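\documentclass[a4paper,10pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pj}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Seg}{\mathcal{S}}
\newcommand{\tensor}[1]{\mathfrak{#1}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\Tang}[1]{\mathrm{T}_{#1}\Seg}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tp}{\mathfrak{p}}
\newcommand{\tq}{\mathfrak{q}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title[The distance to ill-posedness of tensor rank decompositions]{An elementary proof of the inverse distance bound for the condition number of tensor rank decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

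\begin{document}

\begin{abstract}
Breiding and Vannieuwenhoven proved that the geometric condition number of a real tensor rank decomposition is at least the inverse of a weighted distance to the ill-posed decompositions. Their proof rests on an isometric immersion of the projective Segre manifold into a Grassmannian. We derive the inequality in a few lines from the singular value formula for the condition number, by a dimension count and the Cauchy--Schwarz inequality. The argument also sharpens the bound: for tensors of order $d\ge2$ with all dimensions at least $2$, each weight can be replaced by $d-1$. Their results on infinite moments of the condition number for Gaussian factor vectors follow as consequences.
\end{abstract}

\maketitle

{\small\noindent{\bf Keywords} tensor rank decomposition; CPD; condition number; distance to ill-posedness

\noindent{\bf Subject class} Primary 15A69, 65F35; Secondary 49Q12\par}

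\section{Introduction}

A \emph{tensor} of order $d$ is, in this article, an array $\tensor A\in\R^{n_1\times\cdots\times n_d}$. We assume that $d\ge2$ and $n_1,\ldots,n_d\ge2$; Remark~\ref{rem_degenerate} explains why nothing is lost by this. A \emph{tensor rank decomposition}, or CPD \cite{Hitchcock}, is an expression
\begin{equation}\tag{CPD}
\tensor A=\tensor A_1+\cdots+\tensor A_r,\qquad \tensor A_i=\vect a_i^1\otimes\cdots\otimes\vect a_i^d,\quad \vect a_i^k\in\R^{n_k}\setminus\{0\},
\end{equation}
with as few terms as possible. In data analysis one interprets the terms $\tensor A_i$, while $\tensor A$ is known only approximately. It therefore matters how far the terms can move when their sum is perturbed.

The \emph{geometric condition number} of Breiding and Vannieuwenhoven \cite{BVjoin} quantifies this. Let $\Seg$ be the Segre manifold of rank-$1$ tensors, and let $\Phi:\Seg^{\times r}\to\R^{n_1\times\cdots\times n_d}$ send a tuple to its sum. If $\Phi$ has a local inverse $\Phi^{-1}$ at $(\tensor A_1,\ldots,\tensor A_r)$, one sets
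\[
\kappa(\tensor A_1,\ldots,\tensor A_r):=\limsup_{\tensor B\to\tensor A}\frac{\|\Phi^{-1}(\tensor B)-\Phi^{-1}(\tensor A)\|}{\|\tensor B-\tensor A\|},
\]
where $\tensor B$ ranges over the image of a small neighborhood of the tuple and the norms are Euclidean. Otherwise, $\kappa:=\infty$. A tuple with $\kappa=\infty$ is called \emph{ill-posed}.

A \emph{random rank-$1$ tuple} is one whose factor vectors $\vect a_i^k$ are independent standard Gaussian vectors. The study of its condition number was begun in \cite{BV}, with the following outcome.

\begin{cor}[{\cite[Corollary 1.1]{BV}}]\label{cor_moments}
Suppose that $n_1\ge n_2\ge n_3\ge2$ and $r\ge2$. A random rank-$1$ tuple of length $r$ in $\R^{n_1\times n_2\times n_3}$ satisfies $\E[\kappa^e]=\infty$ for every $e\ge n_3-1$.
\end{cor}

Beltr\'an, Breiding and Vannieuwenhoven later obtained lower bounds for the tail of $\kappa$ for such third-order tuples \cite{BBVpencil}. They also studied the model in which the tensor, rather than its decomposition, is drawn at random \cite{BBVaverage}. Our subject is the deterministic inequality from which Corollary~\ref{cor_moments} was first deduced.

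\subsection*{Statement of the technical contributions}
Rescaling the $\tensor A_i$ does not affect $\kappa$, so $\kappa$ is a function on $(\Pj\Seg)^{\times r}$, where $\Pj\Seg$ is the image of $\Seg$ in projective space. Write
\[
\Sigma_\Pj:=\{\tq\in(\Pj\Seg)^{\times r}\mid\kappa(\tq)=\infty\}
\]
for the ill-posed locus. Two distances on $(\Pj\Seg)^{\times r}$ will occur; see Definition~\ref{dfn_distance}. The square of $\dist_\Pj$ is the sum of the squared angles between corresponding factor vectors. In the \emph{weighted distance} $\dist_{\mathrm w}$, the squared angles in the $k$th factor carry the weight $\dim\Seg-n_k$.

\begin{thm}\label{thm_main}
Let $d\ge2$, $n_1,\ldots,n_d\ge2$ and $r\ge1$. For all $\tp\in(\Pj\Seg)^{\times r}$ and $\tq\in\Sigma_\Pj$,
\begin{equation}\label{eq_strong}
\frac1{\kappa(\tp)}\le\sqrt{d-1}\;\dist_\Pj(\tp,\tq)\le\dist_{\mathrm w}(\tp,\tq).
\end{equation}
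In particular,
\begin{equation}\label{eq_BV}
\kappa(\tp)\ge\frac1{\dist_{\mathrm w}(\tp,\Sigma_\Pj)}.
\end{equation}
\end{thm}

Inequality \eqref{eq_BV} is the main theorem of \cite{BV}, where it is Theorem 1.3. It is one half of a condition number theorem in the sense of Demmel \cite{Demmel}. The bound \eqref{eq_strong} is stronger: for $m\times m\times m$ tensors, for example, it gains a factor $\sqrt{m-1}$.

The proof in \cite{BV}, the only earlier one we know, has three stages. First, $1/\kappa$ is expressed as a projection distance in a product of Grassmannians \cite[Theorem 1.3]{BVjoin}. This distance is then compared with the Riemannian one through principal angles. Finally, $[\tensor A]\mapsto\Tang{\tensor A}$ is shown to be an isometric immersion for the weighted metric \cite[Proposition 4.3]{BV}. The last stage takes up an appendix, in which the Pl\"ucker embedding is differentiated along a moving orthonormal frame.

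We need none of these stages. Since $\tq$ is ill-posed, some variation of its factor vectors leaves the sum of its terms unchanged to first order. We apply \emph{the same variation} to the factor vectors of $\tp$ and estimate the result term by term. A dimension count lets us choose the variation so that it satisfies the orthogonality conditions belonging to $\tp$. Its length as a tangent vector at $\tp$ is then known exactly, and nothing has to be transported along a path from $\tq$ to $\tp$. The only fact about $\kappa$ that we import is that $1/\kappa$ is the least singular value of the derivative of $\Phi$ \cite[Theorem 1.1]{BVjoin}. This formula holds for sums of arbitrary embedded submanifolds, and it underlies the original proof as well.

Testing an operator on a kernel vector of a nearby operator is a classical device: it gives the easy half of the Eckart--Young theorem \cite{EY}. For the CPD, the closest precedent is \cite[Lemma 3.1]{BBVpencil}, where an explicit test vector bounds $\kappa$ from below when two terms of a third-order decomposition have nearly parallel third factors. Our argument can be seen as extending this idea to an arbitrary point of $\Sigma_\Pj$. The absence of the $n_k$ from the constant $\sqrt{d-1}$ is in line with the result of Breiding and Eggleston \cite[Theorem 1.2]{BE}, not used here, that the maximal curvature of the spherical Segre manifold depends only on $d$.

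For completeness, we also deduce the probabilistic theorem of \cite{BV}.

\begin{thm}[{\cite[Theorem 1.4]{BV}}]\label{thm_moments}
Suppose that $\Sigma_\Pj$ contains a nonempty submanifold of $(\Pj\Seg)^{\times r}$ of codimension $c\ge0$. Then a random rank-$1$ tuple of length $r$ satisfies $\E[\kappa^e]=\infty$ for every $e>0$ with $e\ge c$.
\end{thm}

\subsection*{Structure of the article}
Section~\ref{sec_prelim} fixes notation. Section~\ref{sec_expected} derives Theorem~\ref{thm_moments} and Corollary~\ref{cor_moments} from Theorem~\ref{thm_main}. The new proof is in Section~\ref{sec_proof}, which can be read directly after Section~\ref{sec_prelim}. Section~\ref{sec_conclusions} contains closing comments.

\section{Preliminaries and notation}\label{sec_prelim}

All inner products and norms are Euclidean. For tensor products of vectors this means that
\begin{equation}\label{eq_inner}
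\langle\vect x^1\otimes\cdots\otimes\vect x^d,\ \vect y^1\otimes\cdots\otimes\vect y^d\rangle=\prod_{k=1}^d\langle\vect x^k,\vect y^k\rangle.
\end{equation}
We use the conventions $1/0=\infty$, $1/\infty=0$ and $\inf\emptyset=\infty$, and we put
\[
n:=\dim\Seg=1+\sum_{k=1}^d(n_k-1).
\]

Let $\tensor A=\vect a^1\otimes\cdots\otimes\vect a^d$ with unit vectors $\vect a^k$. Substituting $\vect u\in\R^{n_k}$ for the $k$th factor defines a linear map
\[
A^k\vect u:=\vect a^1\otimes\cdots\otimes\vect a^{k-1}\otimes\vect u\otimes\vect a^{k+1}\otimes\cdots\otimes\vect a^d.
\]
The maps obtained in this way from tensors named $\tensor B$, $\tensor A_i$, $\tensor B_i$ are written $B^k$, $A_i^k$, $B_i^k$. By the product rule, the tangent space $\Tang{\tensor A}$ is the sum of the images of $A^1,\ldots,A^d$. It is standard that
\begin{equation}\label{eq_isometry}
\R^{n_1}\times(\vect a^2)^\perp\times\cdots\times(\vect a^d)^\perp\to\Tang{\tensor A},\qquad(\vect u^1,\ldots,\vect u^d)\mapsto\sum_{k=1}^dA^k\vect u^k,
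\end{equation}
is a linear isometry between $n$-dimensional spaces. Indeed, \eqref{eq_inner} gives $\|A^k\vect u^k\|=\|\vect u^k\|$, and for $k<l$ the product $\langle A^k\vect u^k,A^l\vect u^l\rangle$ contains the factor $\langle\vect a^l,\vect u^l\rangle=0$.

The singular value formula \cite[Theorem 1.1]{BVjoin} states that, for every tuple in $\Seg^{\times r}$,
\begin{equation}\label{eq_spectral}
\frac1{\kappa(\tensor A_1,\ldots,\tensor A_r)}=\min\Bigl\{\|\vect v_1+\cdots+\vect v_r\|\Bigm|\vect v_i\in\Tang{\tensor A_i},\ \sum_{i=1}^r\|\vect v_i\|^2=1\Bigr\}.
\end{equation}
As $\Seg$ is a cone, the right-hand side depends only on the classes $[\tensor A_i]\in\Pj\Seg$. The formula also shows that
\begin{equation}\label{eq_illposed}
([\tensor A_1],\ldots,[\tensor A_r])\in\Sigma_\Pj\iff\dim(\Tang{\tensor A_1}+\cdots+\Tang{\tensor A_r})<rn.
\end{equation}

A rank-$1$ tensor determines the lines spanned by its factors, and this identifies $\Pj\Seg$ with $\Pj(\R^{n_1})\times\cdots\times\Pj(\R^{n_d})$. The Fubini--Study distance between two lines is the angle between them.

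\begin{dfn}[{cf.\ \cite[Definition 2.1]{BV}}]\label{dfn_distance}
Let $\tp=([\vect a_i^1\otimes\cdots\otimes\vect a_i^d])_{i=1}^r$ and $\tq=([\vect b_i^1\otimes\cdots\otimes\vect b_i^d])_{i=1}^r$, and let $\theta_{ik}\in[0,\frac\pi2]$ be the angle between the lines $\R\vect a_i^k$ and $\R\vect b_i^k$. The \emph{product Fubini--Study distance} and the \emph{weighted distance} are given by
\[
\dist_\Pj(\tp,\tq)^2:=\sum_{i=1}^r\sum_{k=1}^d\theta_{ik}^2,\qquad
\dist_{\mathrm w}(\tp,\tq)^2:=\sum_{i=1}^r\sum_{k=1}^d(n-n_k)\,\theta_{ik}^2.
\]
\end{dfn}

\section{The expected value of the condition number}\label{sec_expected}

In this section we take Theorem~\ref{thm_main} for granted. The two arguments below are condensed from \cite[Section 3]{BV} and are not new. That article credits Beltr\'an for the divergent integral in the first, and records that Seigal independently found the ill-posed family in the second.

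\begin{proof}[Proof of Theorem~\ref{thm_moments}]
View $M=(\Pj\Seg)^{\times r}$ as a Riemannian product of $rd$ projective spaces, so that its distance is $\dist_\Pj$. By the orthogonal invariance of Gaussian vectors, the class of a random rank-$1$ tuple is distributed according to the normalized volume of $M$. Let $N\subset\Sigma_\Pj$ be the given submanifold. If $c=0$, then $\kappa=\infty$ with positive probability, and we are done.

Let $c\ge1$. Near a point of $N$, choose coordinates $(\vect x,\vect y)\in\R^{\dim M-c}\times\R^c$ that range over a neighborhood of $K=\{\|\vect x\|\le1,\ \|\vect y\|\le1\}$ and in which the points $(\vect x,0)$ belong to $N$. As $K$ is compact, the probability density has a positive lower bound on $K$, and there is an $L>0$ such that each segment in $K$ from $(\vect x,\vect y)$ to $(\vect x,0)$ has length at most $L\|\vect y\|$ in $M$. Theorem~\ref{thm_main} gives $1/\kappa\le L\sqrt{d-1}\,\|\vect y\|$ on $K$. Hence, for some $C,C'>0$,
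\[
\E[\kappa^e]\ge C\int_{\|\vect y\|\le1}\|\vect y\|^{-e}\,\mathrm d\vect y=C'\int_0^1t^{c-1-e}\,\mathrm dt=\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_moments}]
The condition $[\vect a_1^3]=[\vect a_2^3]$ defines a submanifold of $(\Pj\Seg)^{\times r}$ of codimension $n_3-1$, namely the product of the diagonal of $\Pj(\R^{n_3})\times\Pj(\R^{n_3})$ with the remaining projective spaces. At each of its points, the nonzero tensor $\vect a_2^1\otimes\vect a_1^2\otimes\vect a_1^3$ lies in the images of both $A_1^1$ and $A_2^2$, and thus in $\Tang{\tensor A_1}\cap\Tang{\tensor A_2}$. By \eqref{eq_illposed} the submanifold is contained in $\Sigma_\Pj$, so Theorem~\ref{thm_moments} applies.
\end{proof}

\section{The condition number and distance to ill-posedness}\label{sec_proof}

The proof of Theorem~\ref{thm_main} uses a single estimate.

\begin{lemma}\label{lem_difference}
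Let $\tensor A=\vect a^1\otimes\cdots\otimes\vect a^d$ and $\tensor B=\vect b^1\otimes\cdots\otimes\vect b^d$ have unit factors with $\langle\vect a^l,\vect b^l\rangle=\cos\theta_l$, where $\theta_l\in[0,\frac\pi2]$. Then, for all $k$ and all $\vect u\in\R^{n_k}$,
\[
\|A^k\vect u-B^k\vect u\|^2\le\|\vect u\|^2\sum_{l\ne k}\theta_l^2.
\]
\end{lemma}

\begin{proof}
By \eqref{eq_inner} and repeated use of $1-st\le(1-s)+(1-t)$ for $s,t\in[0,1]$,
\[
\|A^k\vect u-B^k\vect u\|^2=2\|\vect u\|^2\Bigl(1-\prod_{l\ne k}\cos\theta_l\Bigr)\le\|\vect u\|^2\sum_{l\ne k}2(1-\cos\theta_l)\le\|\vect u\|^2\sum_{l\ne k}\theta_l^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Represent $\tp$ and $\tq$ by tensors $\tensor A_i=\vect a_i^1\otimes\cdots\otimes\vect a_i^d$ and $\tensor B_i=\vect b_i^1\otimes\cdots\otimes\vect b_i^d$ with unit factors, choosing the signs so that $\langle\vect a_i^k,\vect b_i^k\rangle=\cos\theta_{ik}\ge0$. Consider the linear map
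\[
\prod_{i=1}^r\Bigl(\R^{n_1}\times(\vect a_i^2)^\perp\times\cdots\times(\vect a_i^d)^\perp\Bigr)\to\Tang{\tensor B_1}+\cdots+\Tang{\tensor B_r},\qquad(\vect u_i^k)_{i,k}\mapsto\sum_{i,k}B_i^k\vect u_i^k.
\]
Its domain is built from $\tp$ and its target from $\tq$. It is well defined because $B_i^k$ maps all of $\R^{n_k}$ into $\Tang{\tensor B_i}$. The domain has dimension $rn$, and the target has smaller dimension by \eqref{eq_illposed}. So the domain contains an element with
\[
\sum_{i,k}B_i^k\vect u_i^k=0\qquad\text{and}\qquad\sum_{i,k}\|\vect u_i^k\|^2=1.
\]
By \eqref{eq_isometry}, the vectors $\vect v_i:=\sum_kA_i^k\vect u_i^k\in\Tang{\tensor A_i}$ satisfy $\sum_i\|\vect v_i\|^2=1$. Now \eqref{eq_spectral}, the triangle inequality, Lemma~\ref{lem_difference} and the Cauchy--Schwarz inequality give
\begin{align*}
\frac1{\kappa(\tp)}\le\Bigl\|\sum_i\vect v_i\Bigr\|
=\Bigl\|\sum_{i,k}(A_i^k-B_i^k)\vect u_i^k\Bigr\|
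&\le\sum_{i,k}\|\vect u_i^k\|\Bigl(\sum_{l\ne k}\theta_{il}^2\Bigr)^{1/2}\\
&\le\Bigl(\sum_{i,k}\sum_{l\ne k}\theta_{il}^2\Bigr)^{1/2}
=\sqrt{d-1}\;\dist_\Pj(\tp,\tq).
\end{align*}
This is the first inequality in \eqref{eq_strong}. The second holds because $n-n_k=\sum_{l\ne k}(n_l-1)\ge d-1$ for every $k$. Taking the infimum over $\tq\in\Sigma_\Pj$ yields \eqref{eq_BV}.
\end{proof}

\begin{rem}\label{rem_degenerate}
Inequality \eqref{eq_BV} and Theorem~\ref{thm_moments} also hold for the formats we excluded. A factor with $n_k=1$ can be deleted without changing $\Seg$, $n$, $\kappa$ or $\dist_{\mathrm w}$. If fewer than two factors remain, then every tangent space is the whole ambient space. In that case $\Sigma_\Pj$ is empty for $r=1$, and $\kappa$ is identically $\infty$ for $r\ge2$, so both statements are trivial.
\end{rem}

\begin{rem}
Lemma~\ref{lem_difference} also explains the weights. If its right-hand side is summed over an orthonormal basis of each $(\vect a^k)^\perp$, the result is
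\[
\sum_k(n_k-1)\sum_{l\ne k}\theta_l^2=\sum_l(n-n_l)\,\theta_l^2.
\]
The same count appears in infinitesimal form in \cite[Appendix A]{BV}, which follows the motion of an entire tangent space. Formula \eqref{eq_spectral} asks for only one vector from each tangent space, and this is why the multiplicities $n_k-1$ disappear from our bound.
\end{rem}

\section{Conclusions}\label{sec_conclusions}

The inverse distance bound of \cite{BV} follows from one test vector in the singular value formula, and a dimension count supplies that vector. The resulting inequality holds at any distance from the ill-posed locus, for the unweighted distance, with a constant $\sqrt{d-1}$ that depends on neither the dimensions nor the number of terms. We do not claim that this constant is optimal. Like the original theorem, Theorem~\ref{thm_main} bounds $\kappa$ only from below, so it does not show that any moment of $\kappa$ is finite.

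\end{document}
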